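# Fitzpatrick's fixed point problem: noncompact solutions and the manifolds they realize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitzpatrick asked which monotone sets $A$ satisfy $A=G_{F_A}$. Bauschke, McLaren and Sendov showed that the polar condition $A=A^\mu\cap\overline{\operatorname{conv}}A$ is sufficient. On the real line, they showed that both identities describe the closed connected monotone sets.

We determine which noncompact smooth manifolds, with or without boundary, occur as solutions in Euclidean spaces: exactly those without a compact component. If such a manifold embeds properly in $\mathbb R^m$, where $m\ge4$, then it is diffeomorphic to the graph of a smooth strictly monotone solution in $\mathbb R^{m+1}$. The dimension $m+1$ cannot be lowered in general.

In contrast, a strictly monotone manifold that satisfies the polar condition is contractible. If it is spacelike and has no boundary, then it is diffeomorphic to a Euclidean space.

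**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 26B25, 57R40, 58E05.

**Keywords:** Critical point, Fitzpatrick function, Fitzpatrick set, monotone polar, monotone set, open manifold.

## 1 Noncompact solutions: Introduction

Let $X$ be a Euclidean space, identified with its dual. On $X\times X$ we use the quadratic form $p(x,x^*)=\langle x|x^*\rangle$ and the symmetric bilinear form $[\cdot,\cdot]$ for which $[z,z]=p(z)$. A set $A\subset X\times X$ is *monotone* if $p(a-b)\ge0$ for all $a,b\in A$, and *strictly monotone* if equality forces $a=b$. Operators are identified with their graphs.

**Definition 1.1** Let $A$ be nonempty and monotone. Its *Fitzpatrick function* and the associated *Fitzpatrick set* [3] are
$$F_A(z)=\sup_{a\in A}\big(2[z,a]-p(a)\big)=p(z)-\inf_{a\in A}p(z-a),\tag{1.1}$$
$$G_{F_A}=\{(x,x^*)\mid (x^*,x)\in\partial F_A(x,x^*)\}=\{z\mid\nabla p(z)\in\partial F_A(z)\}.\tag{1.2}$$
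We call $A$ a *solution in $X$* if $A=G_{F_A}$. The *polar* of $A$ [8] is $A^\mu=\{z\mid F_A(z)\le p(z)\}$, and the *polar condition* is
$$A=A^\mu\cap\overline{\operatorname{conv}}A.\tag{1.3}$$

Fitzpatrick [3] showed that maximal monotone sets and the singleton $\{(0,0)\}$ are solutions, and he asked for all solutions [3, Problem 5.2]. Several of his questions were taken up by Penot and Zălinescu [10]. The work closest to ours is that of Bauschke, McLaren and Sendov [1]. They proved that (1.3) is sufficient, and that for $X=\mathbb R$ it is necessary and means that $A$ is closed and connected. They also gave a connected monotone set in $\mathbb R^2\times\mathbb R^2$ that is not a solution, and asked when (1.3) is necessary [1, Open Problem 8.8].

Our purpose is to find out how much of this topological description survives for noncompact sets in higher dimensions. *Manifolds* are smooth, nonempty and second countable, and they may be disconnected or have boundary. A *closed submanifold* is an embedded submanifold that is closed as a subset. A submanifold of $X\times X$ is *spacelike* if $p$ is positive definite on its tangent spaces. A segment or half-line is *null* if $p$ vanishes on its direction.

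**Theorem 1.2** For a noncompact manifold $M$, the following are equivalent.

- (i) $M$ is homeomorphic to a solution in some Euclidean space.
- (ii) $M$ has no compact component.
- (iii) $M$ is diffeomorphic to a spacelike solution in some Euclidean space.

If (ii) holds and $M$ is a closed submanifold of $\mathbb R^m$ with $m\ge4$, then the solution in (iii) can be taken in $X=\mathbb R^{m+1}$, as a smooth strictly monotone map defined on a closed submanifold of $X$. For every $m\ge 4$, some such $M$ is not homeomorphic to any solution with $\dim X\le m$.

Thus the open Möbius band, surfaces of infinite genus and all exotic $\mathbb R^4$'s are diffeomorphic to spacelike solutions. By the next result, none of these solutions satisfies the polar condition.

**Theorem 1.3** Let $A$ be a nonempty monotone set satisfying (1.3).

- (i) Suppose that $A$ contains no null half-line, as happens when $A$ is strictly monotone. Then every compact subset of $A$ is contractible in every neighborhood of $A$. In particular, $A$ is connected, and it is contractible if it is homeomorphic to a manifold.
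- (ii) If $A$ is a spacelike $k$-dimensional submanifold without boundary, then $A$ is diffeomorphic to $\mathbb R^k$.

Section 2 collects the tools. Section 3 derives two necessary conditions, which give (i)$\Rightarrow$(ii) in Theorem 1.2 and the lower bound on the dimension. Sections 4 and 5 contain the construction. Theorem 1.3 is proved in Section 6.

## 2 Noncompact solutions: Auxiliary results

Formula (1.1) exhibits $p-F_A$ as a squared distance function for the indefinite form $p$. This point of view is developed by Simons [11] and by Kramkov and Sîrbu [7]. Let $P_A(z)$ be the set of minimizers of $p(z-\cdot)$ on $A$. For a convex combination $z=\sum_j\lambda_ja_j$ and any $z'$, we have
$$\sum_j\lambda_jp(z'-a_j)=p(z'-z)+\sum_j\lambda_jp(z-a_j).\tag{2.1}$$

**Fact 2.1** Let $A$ be nonempty and monotone.

- (i) $F_A$ is convex, lower semicontinuous and proper, and $F_A=p$ on $A$.
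- (ii) $G_{F_A}$ is closed, and $A\subset G_{F_A}\subset A^\mu\cap\overline{\operatorname{conv}}A$.
- (iii) If $z\in\operatorname{conv}P_A(z)$, then $z\in G_{F_A}$. The converse holds when $A$ is compact.

*Proof.* See [1, Facts 1.2 and 5.2, Proposition 6.2, Corollaries 6.7 and 7.3]. ∎

The condition in (iii) is the analogue of the Grove–Shiohama definition of a critical point of a distance function [4]. We need it for certain unbounded sets; compare [7, Lemma 3.4].

**Proposition 2.2** Let $A$ be nonempty, closed and monotone, and suppose that $p(a)/\|a\|\to+\infty$ as $\|a\|\to\infty$ in $A$. Then every $z\in G_{F_A}$ belongs to $\operatorname{conv}P_A(z)$.

*Proof.* As $\|a\|\to\infty$, we have $2[z',a]-p(a)\to-\infty$ uniformly for $z'$ near $z$. Intersecting $A$ with a large closed ball therefore changes neither $F_A$ near $z$ nor $P_A(z)$. Apply Fact 2.1(iii). ∎

The next observation is in the spirit of the representable closure of [8].

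**Proposition 2.3** Let $A$ be a solution.

- (i) If $a,b\in A$ and $p(a-b)=0$, then $A$ contains the segment from $a$ to $b$.
- (ii) If $a_j,b_j\in A$, $a_j\to a$, $\|b_j\|\to\infty$ and $p(a_j-b_j)/\|b_j\|\to0$, then $A$ contains a null half-line starting at $a$.

*Proof.* Suppose that $a_j,b_j\in A$ and $\varepsilon_j\in[0,1]$ satisfy
$$z_j=(1-\varepsilon_j)a_j+\varepsilon_jb_j\to z,\qquad\varepsilon_jp(a_j-b_j)\to0.$$
Then
$$(1-\varepsilon_j)p(a_j)+\varepsilon_jp(b_j)=p(z_j)+\varepsilon_j(1-\varepsilon_j)p(a_j-b_j)\to p(z).$$
Fact 2.1(i) gives $F_A(z)\le p(z)$. Hence, by (1.1), every $z'$ satisfies
$$F_A(z')\ge2[z',z]-p(z)\ge F_A(z)+2[z,z'-z].$$
Thus $z\in G_{F_A}=A$.

Constant sequences yield (i). For (ii), pass to a subsequence such that $b_j/\|b_j\|\to d$. Then $p(d)=0$, and the choice $\varepsilon_j=\sigma/\|b_j\|$ gives $a+\sigma d\in A$ for every $\sigma\ge0$. ∎

A simple example already shows that solutions need not be connected.

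**Example 2.4 (products with a line)** Let $n\ge2$, let $Y\subset\mathbb R^{n-1}$ be nonempty and closed, and let $A$ be the restriction of $\operatorname{Id}$ to $\{(\exp(t)y,t)\mid y\in Y,\ t\in\mathbb R\}$. Then $A$ is a solution in $\mathbb R^n$ homeomorphic to $Y\times\mathbb R$.

*Proof.* By Proposition 2.2, it suffices to consider a point $(\bar x,\bar t)=\sum_j\lambda_j(x_j,t_j)$ that is a convex combination, with positive weights, of its nearest points in $\operatorname{dom}A$. Differentiating the squared distance along $\sigma\mapsto(\exp(\sigma)x_j,t_j+\sigma)$ gives
$$\langle x_j-\bar x|x_j\rangle+t_j-\bar t=0.$$
Averaging yields $\sum_j\lambda_j\|x_j-\bar x\|^2=0$. Thus $x_j=\bar x$, and then $t_j=\bar t$. ∎

**Remark 2.5** In Example 2.4 we have $\overline{\operatorname{conv}}A\subset\operatorname{Id}\subset A^\mu$, so (1.3) fails whenever $Y$ is not convex. In view of [1, Corollary 8.7], the polar condition is therefore necessary in $X$ if and only if $\dim X\le1$.

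## 3 Noncompact solutions: Two necessary conditions

**Theorem 3.1** A noncompact solution has no compact component.

*Proof.* Suppose that the solution $A$ has a compact component. Since $A$ is locally compact, this component lies in a compact relatively open set $K\subset A$. The set $A\setminus K$ is closed and nonempty.

By Proposition 2.3(ii), a minimizing sequence for $p(a-b)$ over $K\times(A\setminus K)$ is bounded, because a half-line in $A$ that starts in $K$ would stay in $K$. Let $(a,b)$ be a minimizer and put $z=\frac12(a+b)$. Each $c\in A$ lies in $K$ or in $A\setminus K$, so $p(c-a)+p(c-b)\ge p(a-b)$. Hence
$$p(c-z)=\tfrac12p(c-a)+\tfrac12p(c-b)-\tfrac14p(a-b)\ge\tfrac14p(a-b),\tag{3.1}$$
with equality for $c=a$ and $c=b$. Fact 2.1(iii) gives $z\in A$, and taking $c=z$ in (3.1) gives $p(a-b)=0$. By Proposition 2.3(i), a segment in $A$ joins $K$ to $A\setminus K$. This is impossible. ∎

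We now use the Minty coordinates $u=\frac12(x+x^*)$ and $v=\frac12(x-x^*)$, in which $p=\|u\|^2-\|v\|^2$. A closed monotone set $A$ is the graph of a nonexpansive map on the closed set $\Sigma=\frac12\operatorname{ran}(\operatorname{Id}+A)$. In particular, $A$ is homeomorphic to $\Sigma$.

**Theorem 3.2** If $A$ is a solution, then $X\setminus\Sigma$ has no bounded component.

*Proof.* Put $f(u)=\min_v(F_A(u,v)+\|v\|^2)$. The minimum exists because $F_A$ is lower semicontinuous and has an affine minorant. Minty's theorem, applied to a maximal monotone extension of $A$, provides for each $u$ a point $(u,v)\in A^\mu$. Thus $f\le\|\cdot\|^2$, and $f$ is a finite, hence continuous, convex function. If $(u,v')\in A$, then $F_A(u,v)\ge p(u,v)+\|v-v'\|^2$ by (1.1). Therefore $f=\|\cdot\|^2$ on $\Sigma$.

Suppose that $\Omega$ is a bounded component of $X\setminus\Sigma$. The nonnegative function $\|\cdot\|^2-f$ vanishes on the boundary of $\Omega$, so it has a local maximum at some $u_0\in\Omega$. It follows that
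$$f(u)\ge f(u_0)+2\langle u_0|u-u_0\rangle$$
near $u_0$, and hence everywhere. Let $v_0$ attain $f(u_0)$. Then $(u_0,v_0)$ minimizes $F_A(u,v)+\|v\|^2-2\langle u_0|u\rangle$, so $\nabla p(u_0,v_0)\in\partial F_A(u_0,v_0)$. Thus $(u_0,v_0)\in A$, although $u_0\notin\Sigma$. ∎

**Corollary 3.3** Let $m\ge2$. If a solution in $\mathbb R^n$ is homeomorphic to $M=\{x\in\mathbb R^m\mid\|x\|\ge1\}$, then $n\ge m+1$.

*Proof.* Suppose that $n\le m$. The subset $\Sigma\cup\{\infty\}$ of the sphere $\mathbb R^n\cup\{\infty\}$ is homeomorphic to a closed $m$-ball with center $\infty$. By invariance of domain, $n=m$ and $\mathbb R^n\setminus\Sigma$ is bounded. This complement is nonempty because $M$ is not homeomorphic to $\mathbb R^m$. This contradicts Theorem 3.2. ∎

## 4 Realizing a manifold: The construction

Throughout Sections 4 and 5, $M$ is a closed $k$-dimensional submanifold of $\mathbb R^m$ without compact components, and $m\ge4$. We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$ and denote the first unit vector by $e$. We write $r=\|x\|$ and $\theta=x/r$, and put
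$$\Gamma=[0,+\infty[\,e,\qquad D_\sigma=\Gamma\cup\{x\in\mathbb R^k\mid r\le\sigma\}.$$

The idea is to place most of $M$ on a family of light cones whose vertices run along a line, with a ray of $M$ very close to that line. A point of $G_{F_A}\setminus A$ will then have just two nearest points, one of them near the ray. The other must be an approximate critical point of a function $H$ that we can prescribe. Since $M$ has no compact component, $H$ can be chosen without critical points.

**Fact 4.1** Every smooth properly embedded ray in $\mathbb R^m$, $m\ge4$, is carried onto a straight half-line by a diffeomorphism of $\mathbb R^m$.

*Proof.* See [2, Section 7]. ∎

**Proposition 4.2** After a diffeomorphism of $\mathbb R^m$, the manifold $M$ coincides with $\mathbb R^k$ in a neighborhood of $\Gamma\cup\{r\le3\}$.

*Proof.* Choose a smooth ray that is properly embedded in $M$ and misses $\partial M$. By Fact 4.1, we may take it to be $[-3,+\infty[\,e$. Rotate the hyperplanes orthogonal to $e$, smoothly in the first coordinate, so that the tangent spaces of $M$ along $[-2,+\infty[\,e$ become $\mathbb R^k$.

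Near $[-1,+\infty[\,e$, the manifold is now the graph of a smooth map $g$ from an open subset of $\mathbb R^k$ to $\mathbb R^{m-k}$, and $g$ vanishes on this half-line. Multiply $g$ by a cutoff function that equals $1$ near the half-line, and extend it to $\mathbb R^k$. Apply $(x',x'')\mapsto(x',x''-g(x'))$, followed by a large dilation. ∎

We assume from now on that $M$ is in this position. Fix a smooth function $\beta$ with $\beta=0$ on $[0,1]$ and $\beta'>0$ on $]1,+\infty[$. A tangent vector is *admissible* if it is the initial velocity of a smooth curve $[0,1]\to M$. The next proof is a relative version of the classical device of pushing critical points to infinity; see, e.g., [6].

**Proposition 4.3** There are a smooth function $h\colon M\to[0,+\infty[$ and a set $N\supset D_3$, open in both $M$ and $\mathbb R^k$, with the following properties.

- (i) $h=\beta(r)\|\theta-e\|^2$ on $N$, with $h(0)=0$, and $h>0$ on $M\setminus D_1$.
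- (ii) At every point of $M\setminus D_1$, the function $H=r^2\|\theta-e\|^2h$ has negative derivative in some admissible direction.

*Proof.* We construct $H>0$ on $M\setminus D_1$, equal to $H_0=\beta(r)r^2\|\theta-e\|^4$ near $D_3$. This determines $h$. Note that $H_0$ has positive radial derivative on $\mathbb R^k\setminus D_1$.

If $k=1$, every component of $M\setminus D_1$ is an open or half-open interval. On each of them choose $H$ with nonzero derivative, increasing toward the endpoint if there is one. This is compatible with $H_0$, which increases away from $D_1$.

Let $k\ge2$. Extend $H_0$ from a neighborhood of $D_3$ to a positive function $H$ that has negative inward derivative along $\partial M$. After a small perturbation away from $D_3\cup\partial M$, its critical points form a closed discrete subset of $M$, contained in $O=M\setminus(D_3\cup\partial M)$.

The set $D_3$ has an open neighborhood $N'$ in $M\setminus\partial M$ such that $N'\setminus D_3$ is connected and unbounded. So $D_3$ does not disconnect the component of $M\setminus\partial M$ that contains it, and all components of $O$ are unbounded. Let $O_j$ be the union of the unbounded components of $O\cap\{r>j\}$. Then $O_0=O$.

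We claim that $O\setminus O_j$ is bounded. Each point of $M$ has arbitrarily small neighborhoods whose intersection with $O$ has at most two components. By compactness, only finitely many components of $O\cap\{r>j\}$ meet $\{r=j+1\}$. Any other component either lies in $\{r<j+1\}$ or is a component of $O$. The claim follows.

Suppose that all critical points lie in $O_j$. Only finitely many lie outside $O_{j+1}$. Each component of $O_j$ meets $O_{j+1}$, and it stays connected when a closed discrete set is removed. We can therefore move these critical points into $O_{j+1}$, one at a time, by composing $H$ with diffeomorphisms that have compact support in $O_j$ and fix the other critical points.

Do this for $j=0,1,2,\dots$. The supports form a locally finite family in $M$. Hence the process stabilizes on compact sets and leaves a neighborhood of $D_3\cup\partial M$ untouched. The limit has no critical points and still decreases inward along $\partial M$. ∎

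We fix two more smooth functions on $[0,+\infty[$:

- a convex function $\kappa$ that is a positive constant near $0$ and satisfies $\kappa(r)=r$ for $r\ge\frac12$, so that $\kappa$ is nondecreasing and $\kappa(r)\ge r$;
- a nondecreasing function $B\ge1$, constant on $[0,3]$, such that $h\le B(r)$ on $M$.

**Definition 4.4** A *scale* is a smooth nondecreasing function $S\colon[0,+\infty[\to[2,+\infty[$ that is constant on $[0,3]$ and satisfies
$$S'\le48S^{4/3},\qquad|S''|\le48S^{4/3}.\tag{4.1}$$

**Proposition 4.5** For any numbers $L_0,L_1,\ldots\ge2$, there is a scale with $S(\nu)\ge L_\nu$ for all integers $\nu\ge0$.

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,+\infty[$. Put $g(r)=\sum_{i\ge3}\varepsilon_i\chi(r-i)$. For sufficiently small $\varepsilon_i>0$, we have $|g'|,|g''|\le1$ and $g(\nu)\le L_\nu^{-1/6}$ for all $\nu$. Take $S=g^{-6}$. ∎

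Given a scale $S$, put $T=\kappa BS$ and define on $M$
$$t=T(r),\qquad\omega=\frac1{S(r)}+S(r)h,\qquad w=\kappa(r)\,\omega.\tag{4.2}$$
Then $\|\omega x\|\le w\le2t$. With $X=\mathbb R\times\mathbb R^m$, define
$$\Phi\colon M\to X\times X\colon x\mapsto\big((t+w,\ \omega x),\ (t-w,\ \omega x)\big),\tag{4.3}$$
and set $A=\Phi(M)$ and $\rho(x,y)=p(\Phi(x)-\Phi(y))$. Subscripts indicate the point at which a function is evaluated. Thus
$$\rho(x,y)=(t_x-t_y)^2+\|\omega_xx-\omega_yy\|^2-(w_x-w_y)^2.$$
Writing $L=S(0)$, we obtain
$$\rho(x,y)=(t_x-t_y)^2+w_xw_y\|\theta_x-\theta_y\|^2\qquad\text{if }r_x,r_y\ge\tfrac12,\tag{4.4}$$
$$\rho(x,y)=L^{-2}\|x-y\|^2+\big(B(0)^2L^2-L^{-2}\big)\big(\kappa(r_x)-\kappa(r_y)\big)^2\qquad\text{if }r_x,r_y\le1.\tag{4.5}$$
The last term in (4.4) is the familiar one from the light cone model of conformal geometry. Since $0\le w^2-\|\omega x\|^2\le\frac14$ everywhere, we also have
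$$(t_x-t_y)^2-\tfrac12\le\rho(x,y)\le(t_x-t_y)^2+4w_xw_y\qquad\text{for all }x,y\in M.\tag{4.6}$$

**Proposition 4.6** For every scale, $\Phi$ is a diffeomorphism onto a closed spacelike submanifold $A$. This set is the graph of a smooth strictly monotone map on a closed submanifold of $X$, and it satisfies the hypotheses of Proposition 2.2.

*Proof.* If neither (4.4) nor (4.5) applies to a pair $x,y$, then $|t_x-t_y|\ge L/2\ge1$. Hence (4.4)–(4.6) give $\rho(x,y)>0$ whenever $x\ne y$. Letting $y\to x$ in (4.4) and (4.5) shows that $p(d\Phi(V))>0$ for every nonzero tangent vector $V$.

It follows that both $\Phi$ and its first component are injective immersions. They are proper, because $t+w\ge r$. Finally, for $r\ge\frac12$ we have $p(\Phi)=t^2$, while $\|\Phi\|$ is at most a constant multiple of $t$. ∎

## 5 Realizing a manifold: The fixed point equation

**Theorem 5.1** There is a scale for which $A=G_{F_A}$.

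*Proof.* Let $S$ be any scale and let $z\in G_{F_A}$. By Proposition 2.2 and (2.1), we can write $z=\sum_{j=1}^l\lambda_j\Phi(x_j)$, where the $\lambda_j$ are positive with sum $1$, and the $x_j$ are distinct global minimizers on $M$ of
$$U=\sum_j\lambda_j\rho(\cdot,x_j).$$
We must arrange that $l=1$. We abbreviate $r_{x_j}$ to $r_j$, and likewise for the other functions. If the points $x_i$ move with admissible velocities $V_i$, then $E=\sum_{i,j}\lambda_i\lambda_j\rho(x_i,x_j)$ has derivative
$$\dot E=2\sum_i\lambda_i\,dU_{x_i}(V_i)\ge0.\tag{5.1}$$

Put $\tau=\sum_j\lambda_jt_j$, choose $s\ge0$ with $T(s)=\tau$, and set $\Lambda=S(s)$. Let $\nu\ge 0$ be the integer with $\nu\le s<\nu+1$.

All positive constants below, including those implicit in $O(\cdot)$ and $\asymp$, may depend on $\nu$ and on the data fixed before Definition 4.4. They depend neither on $S$ nor on the points and weights. We shall prove that $l=1$ whenever $\Lambda$ is at least a constant $L_\nu$ of this kind. Since $\Lambda\ge S(\nu)$, Proposition 4.5 then completes the proof. Accordingly, we assume throughout that $\Lambda$ is large.

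**Step 1: The radii are nearly equal.** At $se\in M$ we have $t=\tau$ and $w=\kappa(s)/\Lambda$. The inequality $U(x_i)\le U(se)$, together with (4.6) and $w_j\le2t_j$, gives
$$(t_i-\tau)^2\le\tfrac12+\frac{8\kappa(s)\tau}{\Lambda}=\tfrac12+8\kappa(s)^2B(s).$$
Since $\kappa$ and $BS$ are nondecreasing, $|t_i-\tau|\ge\Lambda|\kappa(r_i)-\kappa(s)|$. Therefore
$$t_i=\tau+O(1),\qquad\kappa(r_i)=\kappa(s)+O(\Lambda^{-1}).\tag{5.2}$$

**Step 2: The case $s\le\frac52$.** By (5.2), all points lie in the flat ball $M\cap\{r<3\}$, and either all $r_i\le1$ or all $r_i>\frac12$. Move the points with the velocities $V_i=-x_i$.

In the first case use (4.5). The function $r\kappa'(r)$ is nondecreasing, so $(\kappa(r_i)-\kappa(r_j))^2$ has nonpositive derivative. In the second case use (4.4). Here $t$ is proportional to $r$, the directions $\theta_i$ are fixed, and
$$w=r\big(L^{-1}+L\beta(r)\|\theta-e\|^2\big)$$
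has positive radial derivative. In both cases $\rho(x_i,x_j)$ has negative derivative for $i\ne j$, and (5.1) forces $l=1$.

From now on $s>\frac52$. Then $r_i=s+O(\Lambda^{-1})$, and all points lie in the compact set $K=M\cap\{2\le r\le\nu+2\}$. Choose $\delta\in\,]0,1[$ such that $K\cap\{\|\theta-e\|\le\delta\}\subset N$. By Proposition 4.3(i),
$$h\asymp\|\theta-e\|^2\quad\text{on }K.\tag{5.3}$$

**Step 3: The case in which $\|\theta_i-e\|<\delta$ for all $i$.** Keep the radii fixed and let $\dot\theta_i=e-\langle e|\theta_i\rangle\theta_i$. This motion is admissible because $N$ is open in $\mathbb R^k$. The derivative of $\|\theta_i-\theta_j\|^2$ is
$$-\langle e|\theta_i+\theta_j\rangle\,\|\theta_i-\theta_j\|^2,$$
which is negative unless $\theta_i=\theta_j$. The same formula with $e$ in place of $\theta_j$ shows that $\dot w_i\le0$. By (4.4) and (5.1), all $\theta_i$ coincide. The radial derivative of $U$ at $x_i$ is then $2(t_i-\tau)T'(r_i)$, and it must vanish. Hence all $r_i$ equal $s$, and $l=1$.

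It remains to treat the case in which, after relabeling, $\|\theta_1-e\|\ge\delta$.

**Step 4: There are at most two clusters.** By (4.1), $S^{-1/3}$ is $16$-Lipschitz. For $r=s+O(\Lambda^{-1})$ it follows that
$$S(r)\asymp\Lambda,\qquad T'(r)\ge S(r),\qquad S',S'',T',T''=O(\Lambda^{4/3}).\tag{5.4}$$
At the points $x_i$, (5.2) gives the sharper estimate
$$S_i:=S(r_i)=\frac{t_i}{r_iB(r_i)}=\Lambda+O(1).\tag{5.5}$$
Put
$$W=\sum_j\lambda_jw_j,\qquad Q(\theta)=\frac1W\sum_j\lambda_jw_j\|\theta-\theta_j\|^2\le4.$$
On $K$ we have
$$U=(t-\tau)^2+W\,w\,Q(\theta)+\text{const}.\tag{5.6}$$
Comparing $x_i$ with $se$ again, we find
$$w_iQ(\theta_i)\le\frac s\Lambda\,Q(e).\tag{5.7}$$

Since $w_1\asymp\Lambda$ by (5.3), we get $Q(\theta_1)=O(\Lambda^{-2})$. Minkowski's inequality then yields, uniformly in $\theta$,
$$\sqrt{Q(\theta)}=\|\theta-\theta_1\|+O(\Lambda^{-1}).\tag{5.8}$$
Inequality (5.7) also gives $h_iQ(\theta_i)=O(\Lambda^{-2})$. By (5.3) and (5.8), this implies
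$$\|\theta_i-e\|\,\|\theta_i-\theta_1\|=O(\Lambda^{-1}).$$
Thus each $x_i$ is either *outer*, with $\theta_i=\theta_1+O(\Lambda^{-1})$, or *inner*, with $\theta_i=e+O(\Lambda^{-1})$.

At an outer point, $w_i\asymp\Lambda$. At an inner point, $Q(e)/Q(\theta_i)=1+O(\Lambda^{-1})$ by (5.8). Substituting $w_i=(r_i/S_i)(1+S_i^2h_i)$ in (5.7) and using (5.5), we obtain
$$S_i^2h_i=O(\Lambda^{-1}),\qquad w_i\asymp\Lambda^{-1}\qquad\text{at inner points.}\tag{5.9}$$

Let $\lambda$ be the total weight of the inner points. The outer points give $W\ge c(1-\lambda)\Lambda$. The inner points give $c\lambda/\Lambda\le WQ(\theta_1)=O(W\Lambda^{-2})$, so that $W\ge c'\lambda\Lambda$. Since also $W\le2\tau$, we conclude that
$$W\asymp\Lambda.\tag{5.10}$$

**Step 5: Each cluster contains at most one point.** Cover $K$ by finitely many coordinate balls and half-balls, each relatively compact in a larger chart. Two distinct points of the same cluster are at distance $O(\Lambda^{-1})$. They are therefore joined in $M$ by a coordinate segment of length $O(\Lambda^{-1})$.

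Parameterize this segment with unit coordinate speed, and denote derivatives along it by dots. The first two derivatives of $r$, $\theta$ and $h$ are $O(1)$, and $\dot r^2+\|\dot\theta\|^2\asymp1$. By (5.4), we have $t-\tau=O(\Lambda^{1/3})$ and $\ddot t=O(\Lambda^{4/3})$ on the segment. Hence the second derivative of $(t-\tau)^2$ is at least
$$c\Lambda^2\dot r^2-O(\Lambda^{5/3}).\tag{5.11}$$

For the outer cluster, $w\asymp\Lambda$ and $\dot w,\ddot w=O(\Lambda^{4/3})$. Moreover, (5.8) and the Cauchy–Schwarz inequality give
$$Q=O(\Lambda^{-2}),\qquad\dot Q=O(\Lambda^{-1}),\qquad\ddot Q=2\|\dot\theta\|^2+O(\Lambda^{-1}).$$

For the inner cluster, $Q\asymp1$ and $\dot Q,\ddot Q=O(1)$. Here
$$w=\frac r{S(r)}+rS(r)\beta(r)\|\theta-e\|^2,\qquad\|\theta-e\|=O(\Lambda^{-1}).$$
So (5.4) gives $w,\dot w=O(1)$ and $\ddot w=2rS(r)\beta(r)\|\dot\theta\|^2+O(\Lambda^{1/3})$.

In both cases, the second derivative of $wQ$ is at least $c\Lambda\|\dot\theta\|^2-O(\Lambda^{1/3})$. Combining this with (5.6), (5.10) and (5.11), we obtain
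$$\ddot U\ge c\Lambda^2\big(\dot r^2+\|\dot\theta\|^2\big)-O(\Lambda^{5/3})>0.$$
Thus $U$ cannot attain its minimum at both ends of the segment.

**Step 6: Two points are impossible.** If $l>1$, then $l=2$, with $x_1$ outer and $x_2$ inner. By Proposition 4.3(ii) and the compactness of $K\cap\{\|\theta-e\|\ge\delta\}$, there is an admissible vector $V$ at $x_1$ such that
$$\|V\|=O(1),\qquad d(\ln H)(V)\le-1.$$
Move $x_1$ with velocity $V$, and move $x_2\in N$ radially so that $\dot t_2=\dot t_1$. By (5.4) and $r_1-r_2=O(\Lambda^{-1})$,
$$\dot r_2=\frac{T'(r_1)}{T'(r_2)}\,\dot r_1=\dot r_1+O(\Lambda^{-2/3}).\tag{5.12}$$
The term $(t_1-t_2)^2$ in (4.4) has derivative zero. The logarithm of the other term is
$$\ln\big(r_1r_2h_1\|\theta_1-\theta_2\|^2\big)+\ln\frac{S_1}{S_2}+\ln\Big(1+\frac1{S_1^2h_1}\Big)+\ln\big(1+S_2^2h_2\big).\tag{5.13}$$
We differentiate the four summands, noting that $(\ln S)'=O(\Lambda^{1/3})$ and $(\ln S)''=O(\Lambda^{2/3})$ between $r_1$ and $r_2$.

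- The first has derivative $d(\ln H)(V)+O(\Lambda^{-2/3})$, by (5.12) and because $\theta_2=e+O(\Lambda^{-1})$ stays fixed.
- The second has derivative $(\ln S)'(r_1)\dot r_1-(\ln S)'(r_2)\dot r_2=O(\Lambda^{-1/3})$.
- The third has derivative $O(\Lambda^{-5/3})$, because $h_1\asymp1$.
- The fourth has derivative $O(\Lambda^{-2/3})$, by (5.9) and because $(\ln(S^2\beta))'=O(\Lambda^{1/3})$.

Altogether, (5.13) has derivative at most $-1+O(\Lambda^{-1/3})<0$. So $E=2\lambda_1\lambda_2\rho(x_1,x_2)$ has negative derivative, which contradicts (5.1).

Therefore $l=1$ and $z\in A$. The reverse inclusion $A\subset G_{F_A}$ is part of Fact 2.1(ii). ∎

*Proof of Theorem 1.2.* "(iii)$\Rightarrow$(i)" is clear, and "(i)$\Rightarrow$(ii)" is Theorem 3.1. By Whitney's embedding theorem, $M$ is a closed submanifold of some $\mathbb R^m$ with $m\ge4$. Proposition 4.6 and Theorem 5.1 then give "(ii)$\Rightarrow$(iii)", including the additional properties in $\mathbb R^{m+1}$. The last assertion is Corollary 3.3. ∎

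## 6 The polar condition and contractibility

Condition (1.3) is invariant under translations, so we assume in the next two proofs that $0\in A$. By Fact 2.1(ii), a set satisfying (1.3) is a solution. If it contains no null half-line, then Proposition 2.3(ii) gives, for every $a\in A$,
$$p(b-a)\ge c_a\|b\|\quad\text{for some }c_a>0\text{ and all }b\in A\text{ of sufficiently large norm.}\tag{6.1}$$

*Proof of Theorem 1.3(i).* Let
$$C=\overline{\operatorname{conv}}\{(a,p(a))\mid a\in A\}\subset(X\times X)\times\mathbb R.$$
Any two points of $C$ satisfy $y+y'\ge2[z,z']$, since this inequality holds for the generating points and is affine in each of $(z,y)$ and $(z',y')$. In particular, $y\ge0$ and $y\ge p(z)$ on $C$. If $y=p(z)$, the same inequality gives $z\in A^\mu\cap\overline{\operatorname{conv}}A=A$. By (6.1), the sets $C\cap\{y\le R\}$ are compact.

Fix $R>0$ and an open neighborhood $\Omega$ of $A$. For $\alpha\in\,]0,1[$, put
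$$f_\alpha(z,y)=y-\alpha p(z)=(1-\alpha)y+\alpha\big(y-p(z)\big),\qquad C_\alpha=C\cap\{f_\alpha\le(1-\alpha)R\}.$$
The compact set $C_\alpha$ contains $(a,p(a))$ whenever $a\in A$ and $p(a)\le R$. On $C_\alpha$ we have $y\le R$ and $y-p(z)\le(1-\alpha)R/\alpha$. By compactness, we can fix $\alpha$ so close to $1$ that $C_\alpha$ projects into $\Omega$. It suffices to show that $C_\alpha$ is contractible.

Let $(z,y)\in C$. The point $\alpha z$ belongs to $\overline{\operatorname{conv}}A$, so by (1.3) it lies in $A$ or outside $A^\mu$. In both cases some $a\in A$ satisfies $p(a-\alpha z)\le0$. The derivative of $f_\alpha$ at $(z,y)$ in the direction $(a,p(a))-(z,y)$ is
$$p(a)-y-2\alpha[z,a-z]=p(a-\alpha z)-f_{2\alpha-\alpha^2}(z,y).$$
This is negative whenever $f_\alpha(z,y)>0$, because $f_\alpha$ and $f_{2\alpha-\alpha^2}$ are nonnegative on $C$ and have the same zeros there.

Set $\varepsilon=(1-\alpha)^2R$. A partition of unity gives a continuous map $g\colon C_\alpha\to C$ such that $g(\zeta)-\zeta$ is a direction of strict descent wherever $f_\alpha(\zeta)\ge\varepsilon/2$. For all small $\sigma\ge0$, the map $\zeta\mapsto\zeta+\sigma(g(\zeta)-\zeta)$ lowers $f_\alpha$ by at least $c\sigma$ on that compact set, with $c>0$ fixed, and keeps $f_\alpha\le\varepsilon$ on the rest of $C_\alpha$. Finitely many iterations therefore deform $C_\alpha$, within itself, into $C\cap\{f_\alpha\le\varepsilon\}$. On the latter set, for $\sigma\in[0,1]$,
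$$f_\alpha(\sigma z,\sigma y)\le y+\alpha\big(y-p(z)\big)\le\frac{f_\alpha(z,y)}{1-\alpha}\le(1-\alpha)R.$$
So this set contracts radially to the origin inside $C_\alpha$, which proves the first assertion.

If the closed set $A$ were disconnected, it would have a neighborhood in which two of its points cannot be joined. Hence $A$ is connected. If $A$ is homeomorphic to a manifold, then it is a retract of a neighborhood [5, Theorem A.7]. All its homotopy groups therefore vanish, and it is contractible by Whitehead's theorem. ∎

*Proof of Theorem 1.3(ii).* A spacelike submanifold contains no null segment. Thus $A$ is strictly monotone by Proposition 2.3(i), and (6.1) holds. The function $p|_A$ is consequently proper and nonnegative, with a nondegenerate minimum at $0$.

Suppose that $a\ne0$ is a critical point of $p|_A$, that is, $[a,\cdot]$ vanishes on the tangent space at $a$. Then there is a constant $\gamma>0$ such that
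$$|[a,b-a]|\le\gamma\,p(b-a)\qquad\text{for all }b\in A.$$
Indeed, near $a$ the left side is $O(\|b-a\|^2)$ and $A$ is spacelike. Near infinity we use (6.1), and on the remaining compact set we use strict monotonicity.

For $0<\varepsilon<\min\{1,1/(2\gamma)\}$ and $z=(1-\varepsilon)a$, it follows that
$$p(b-z)=p(b-a)+2\varepsilon[a,b-a]+\varepsilon^2p(a)\ge\varepsilon^2p(a)>0\qquad\text{for all }b\in A.$$
Thus $z\in(A^\mu\cap\operatorname{conv}A)\setminus A$, which contradicts (1.3).

So $0$ is the only critical point. By the Morse lemma and the gradient flow [9, Sections 2 and 3], $A$ is a closed $k$-ball with an infinite collar attached, and hence is diffeomorphic to $\mathbb R^k$. ∎

The construction in Section 4 uses the manifold structure to remove the critical points of $H$. It does not apply, for instance, to a circle with a ray attached.

**Open Problem 6.1** Is every countable, locally finite, finite-dimensional simplicial complex without compact components homeomorphic to a solution?

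Finally, the hypothesis on null half-lines in Theorem 1.3(i) cannot be dropped. Together with [1, Example 8.9], the following example shows that both implications of [1, Theorem 8.4] fail for $X=\mathbb R^2$.

**Example 6.2** The disconnected monotone set
$$A=\big\{\big((\sigma,y),(\sigma^2,0)\big)\ \big|\ \sigma\in[1,3]\setminus\{2\},\ y\ge|\sigma-2|^{-1}\big\}$$
satisfies (1.3).

*Proof.* Let $z=((\sigma,y),(\sigma^*,y^*))\in A^\mu\cap\overline{\operatorname{conv}}A$. Then $y^*=0$. The point $(\sigma,\sigma^*)$ lies in the polar and in the convex hull of the closed connected monotone arc $\{(\xi,\xi^2)\mid1\le\xi\le3\}$. By [1, Theorem 8.4], $\sigma\in[1,3]$ and $\sigma^*=\sigma^2$.

Write $z$ as a limit of barycenters of finitely supported probability measures on $A$. Under these measures, the mean of the first coordinate tends to $\sigma$ and its variance tends to $\sigma^*-\sigma^2=0$. The function $\xi\mapsto|\xi-2|^{-1}\in[0,+\infty]$ is lower semicontinuous, so $y\ge|\sigma-2|^{-1}$. In particular $\sigma\ne2$, and $z\in A$. ∎

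## References

[1] H. H. Bauschke, D. A. McLaren, and H. S. Sendov, "Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick," *Journal of Convex Analysis*, vol. 13, pp. 499–523, 2006.

[2] J. S. Calcut, H. C. King, and L. C. Siebenmann, "Connected sum at infinity and Cantrell–Stallings hyperplane unknotting," *Rocky Mountain Journal of Mathematics*, vol. 42, 2012; arXiv:1010.2707.

[3] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[4] K. Grove and K. Shiohama, "A generalized sphere theorem," *Annals of Mathematics*, vol. 106, pp. 201–211, 1977.

[5] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[6] M. W. Hirsch, "On imbedding differentiable manifolds in Euclidean space," *Annals of Mathematics*, vol. 73, pp. 566–571, 1961.

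[7] D. Kramkov and M. Sîrbu, "Singularities of Fitzpatrick and convex functions," arXiv:2212.09954.

[8] J.-E. Martínez-Legaz and B. F. Svaiter, "Monotone operators representable by l.s.c. convex functions," *Set-Valued Analysis*, vol. 13, pp. 21–46, 2005.

[9] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[10] J.-P. Penot and C. Zălinescu, "Some problems about the representation of monotone operators by convex functions," *ANZIAM Journal*, vol. 47, pp. 1–20, 2005.

[11] S. Simons, "Banach SSD spaces and classes of monotone sets," arXiv:0908.0383.
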